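# A Working Correlation Can Force Undersmoothing: Sharp Bounds for Block Empirical Likelihood in Longitudinal Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Lu and Ran (2026) state a Wilks theorem for block empirical likelihood (BEL) in longitudinal single-index models under the undersmoothing condition $\sqrt nK^{-s}\to0$, where $K$ is the spline dimension and $s$ is the smoothness of the unknown link. For independent data, smooth covariate regressions make this condition unnecessary. We show that a working correlation can make it necessary again. We consider additive errors, cubic splines with $K^4/n\to0$, an AR(1) or exchangeable working correlation, and an index with the same law at every visit and smooth transitions that stretch distances by at most $b$. Then $\sqrt nK^{-s-t}\to0$ suffices for every $0<t<\min(1,t_0)$, where $t_0=\log(1/|\lambda|)/\log b$ and $\lambda$ is an explicit function of the working correlation. An example shows that $t_0$ cannot be increased when $t_0<1$, the correlation is positive and $b$ is an even integer; the exchangeable case also needs an even number of visits. For BIC over dyadic knot grids, with $b$ a power of two and a link such as $e^u$, coverage in the example tends to the nominal level if $b\lambda^2<1$ and to zero otherwise. This failure occurs even with the true error correlation, while working independence remains valid.

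## 1 Introduction

Repeated measurements on one subject are usually correlated, and generalized estimating equations (GEE) account for this through a working correlation (Liang and Zeger, 1986). Pepe and Anderson (1994) pointed out that the mean model must then hold conditionally on the covariates from all visits. Once it does, the working correlation is generally regarded as a matter of efficiency alone. In partially linear models, Wang, Carroll and Lin (2005) and Huang, Zhang and Zhou (2007) showed that suitable kernel and spline estimators are efficient when the correlation is correctly specified.

A separate question is how much to smooth the nonparametric component. Rice (1986) found that partial splines may need undersmoothing. Chen (1988) and Speckman (1988) avoided it by assuming that the covariates have smooth conditional means. For series estimators, the bias is bounded by the product of two approximation errors, one for the unknown function and one for those conditional means (Donald and Newey, 1994; Cattaneo, Jansson and Newey, 2018). In single-index models, Härdle, Hall and Ichimura (1993) justified the ordinary optimal bandwidth, and Zhu and Xue (2006) developed empirical likelihood without undersmoothing.

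With a working correlation, the conditional means are replaced by implicitly defined least favorable curves. The closest earlier work is Cheng, Zhou and Huang (2014), who derived the smoothness of these curves from a Fredholm equation when the covariates at different visits have a smooth joint density. Relatedly, Zhu, Fung and He (2008) found, under their design conditions, that the leading bias of a regression spline does not depend on the working correlation.

The BEL method of Zhang, Wang, Lu and Ran (2026) reaches beyond this theory. Their Assumption 1 permits arbitrary within-subject dependence, so a joint density need not exist. Their Assumption 6 requires $\sqrt nK^{-s}\to0$, yet their numerical work selects $K$ by BIC, which does not undersmooth. It is tempting to expect that smoothness of the design would reconcile the two.

In this paper, we determine how far smoothness allows their condition to be relaxed. It gains a power of $K$, but this power depends on the working correlation and can be arbitrarily small. The reason is that smooth transitions between visits can produce a least favorable curve of Weierstrass type. We prove a sufficient condition, construct an example that attains its exponent, and deduce an exact threshold for BIC over dyadic grids.

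Several tools are borrowed. The use of Chebyshev polynomials to bound an inverse follows Demko, Moss and Smith (1984), and our transition condition has the form introduced by Lasota and Yorke (1973). Our covariate process is a reflected version of the autoregressions with discrete innovations studied by Andrews (1984). That expanding maps generate Weierstrass functions is classical (Yamaguti and Hata, 1983). To our knowledge, the appearance of such functions in GEE and the resulting sharp exponents are new. We use no theorem of Zhang et al. (2026) in the proofs.

Section 2 describes the procedure and Section 3 constructs the example. Section 4 states the results, which Section 5 illustrates numerically. Section 6 concludes, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 Longitudinal Model

We observe $n$ subjects at a fixed number $m\ge2$ of visits, with

$$
Y_{ij}=x_{ij}^\top\beta_0+\eta_0(U_{ij})+\varepsilon_{ij},\qquad U_{ij}=z_{ij}^\top\alpha_0\in[0,1]. \tag{1}
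$$

Here $x_{ij}\in\mathbb R^p$ and $z_{ij}\in\mathbb R^q$, $q\ge2$. This is the model of Zhang et al. (2026) with the identity as outer link. As there, write $\alpha(\varphi)=(\sqrt{1-|\varphi|^2},\varphi^\top)^\top$ for $|\varphi|<1$, and let $\theta=(\beta^\top,\varphi^\top)^\top\in\mathbb R^d$, $d=p+q-1$.

The arrays $Y_i,X_i,Z_i,U_i,\varepsilon_i$ collect the visits of subject $i$, and functions act on vectors entrywise. Let $D_i$ be the $m\times d$ matrix with rows

$$
D_{ij}=\Big(x_{ij}^\top,\ \eta_0'(U_{ij})\,z_{ij}^\top\frac{\partial\alpha}{\partial\varphi^\top}(\varphi_0)\Big).
$$

### 2.2 Working Correlation

The working correlation $R(\rho)$ is AR(1), with entries $\rho^{|j-k|}$, or exchangeable, with off-diagonal entries $\rho$. Working independence is the case $\rho=0$. Define

$$
\kappa(\rho)=\frac{2(m-1)\rho}{m+(m-2)\rho^2}\quad\text{(AR(1))},\qquad
\kappa(\rho)=\frac{m\rho}{2+(m-2)\rho}\quad\text{(exchangeable)}. \tag{2}
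$$

If $R(\rho)$ is positive definite, then $|\kappa|<1$. For $b>1$, define $\lambda=\lambda(\rho)\in(-1,1)$ and $t(\rho)\in(0,\infty]$ by

$$
\kappa=\frac{2\lambda}{1+\lambda^2},\qquad t(\rho)=\frac{\log(1/|\lambda|)}{\log b}. \tag{3}
$$

### 2.3 Block Empirical Likelihood for $\theta$

Let $\mathcal S_K$ be a $K$-dimensional space of cubic splines on $[0,1]$ with simple, quasi-uniform knots. Let $\hat\rho$ be a fixed or estimated correlation parameter. For each $\theta$, let $\hat\mu_i(\theta)=X_i\beta+\hat\eta_\theta(Z_i\alpha)$, where $\hat\eta_\theta\in\mathcal S_K$ minimizes

$$
\mathrm{RSS}_K(\theta)=\sum_{i=1}^n\{Y_i-\hat\mu_i(\theta)\}^\top R(\hat\rho)^{-1}\{Y_i-\hat\mu_i(\theta)\}.
$$

Let $G_i(\theta)=d\hat\mu_i(\theta)/d\theta^\top$ be the total derivative, with $K$ and $\hat\rho$ held fixed. The estimating functions and the BEL statistic of Zhang et al. (2026) are

$$
g_i(\theta)=G_i(\theta)^\top R(\hat\rho)^{-1}\{Y_i-\hat\mu_i(\theta)\},\qquad
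\ell(\theta)=2\sup_{y\in\mathbb R^d}\sum_{i=1}^n\log\{1+y^\top g_i(\theta)\}, \tag{4}
$$

where the logarithm of a nonpositive number is $-\infty$. The confidence region contains $\theta$ when $\ell(\theta)$ is at most a fixed quantile of $\chi^2_d$.

### 2.4 Selection of the Sieve Dimension

Call $\mathcal S_K$ *dyadic* if its knots divide $[0,1]$ into $J=K-3$ equal intervals and $J$ is a power of two. At the value $\theta$ being tested, the BIC rule chooses $\hat K$ to minimize

$$
\mathrm{BIC}(K)=\mathrm{RSS}_K(\theta)+a_0K\log n \tag{5}
$$

over dyadic spaces with $J\le n^{1/5}$. The constant $a_0>0$ is arbitrary; the usual choice is the error variance.

## 3 Construction

Throughout, a function on $[0,1]$ is identified with its even, 2-periodic extension to $\mathbb R$. Put

$$
\psi(u)=1-6u^2+4u^3=\frac{96}{\pi^4}\sum_{l\ \mathrm{odd}}\frac{\cos(\pi lu)}{l^4},\qquad 0\le u\le1. \tag{6}
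$$

Since $\psi'(0)=\psi'(1)=0$, its extension is a cubic spline with integer knots, the classical Euler spline.

Fix an even integer $b\ge2$. The **reflected autoregressive design** generates each subject independently as follows.

1. Draw $V_1$ uniformly on $[0,1]$. With independent digits $N_k$ uniform on $\{0,\dots,b-1\}$, set
$$
V_{k+1}=\operatorname{dist}\big((V_k+2N_k)/b,\ 2\mathbb Z\big).
$$
2. Put $U_{ij}=V_{l_j}$. For the AR(1) family, take $l_j=j$. For the exchangeable family, require $m$ to be even, and take $l_j=1$ for $j\le m/2$ and $l_j=2$ otherwise.
3. Let the first coordinate of $z_{ij}$ be $U_{ij}$, and draw all other coordinates independently and uniformly on $[-1,1]$. Take $\alpha_0=(1,0,\dots,0)^\top$.
4. Take $p=1$ and a baseline treatment $x_{ij}=x_i\in\{0,1\}$ with
$$
\mathbb P(x_i=1\mid Z_i)=\tfrac12+\tfrac14\psi(U_{i1}).
$$
5. Draw $\varepsilon_i$ independently of the covariates from any nondegenerate centered normal law. Its covariance may equal the working correlation.

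The $b$ branches in step 1 map $[0,1]$ onto intervals that tile $[0,1]$. Hence every $V_k$ is uniform, and every $z_{ij}$ is uniform on the same box. Moreover,

$$
\begin{aligned}
\mathbb E\{\phi(V_k)\mid V_{k+1}=u\}&=\phi(bu)=:S\phi(u),\\
\mathbb E\{\phi(V_{k+1})\mid V_k=u\}&=\frac1b\sum_{l=0}^{b-1}\phi\Big(\frac{u+2l}{b}\Big)=S^*\phi(u).
\end{aligned} \tag{7}
$$

The operator $S$ is an isometry of $L^2[0,1]$. Its adjoint $S^*$ sends $\cos(\pi lu)$ to $\cos(\pi lu/b)$ if $b$ divides $l$, and to zero otherwise.

## 4 Asymptotic Theory

Write $P_{jk}\phi(u)=\mathbb E\{\phi(U_{ik})\mid U_{ij}=u\}$. Let $\mathcal L_r$ be the space of even, 2-periodic functions whose derivative of order $r-1$ is Lipschitz.

### 4.1 Assumptions

**Assumption 1 (Sampling and moments).** Subjects are i.i.d., the covariates are bounded, and $\mathbb E|\varepsilon_i|^4<\infty$. Given $(X_i,Z_i)$, the error $\varepsilon_i$ has mean zero and a covariance whose eigenvalues are bounded away from $0$ and $\infty$.

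**Assumption 2 (Index density and link).** The indices $U_{i1},\dots,U_{im}$ have a common density, bounded away from $0$ and $\infty$ on $[0,1]$. Also $\eta_0\in C^s[0,1]$ with $s\in\{2,3,4\}$.

**Assumption 3 (Covariate regressions and identifiability).** Each map $u\mapsto\mathbb E(D_{ij}\mid U_{ik}=u)$ is Lipschitz. No nontrivial linear combination of the columns of $D_i$ is almost surely of the form $\phi(U_i)$.

**Assumption 4 (Smooth transitions).** There is $b>1$ such that, for every $r\ge1$, $P_{jk}$ maps $\mathcal L_r$ into itself and

$$
\|(P_{jk}\phi)^{(r)}\|_\infty\le b^r\|\phi^{(r)}\|_\infty+C_r\sum_{l<r}\|\phi^{(l)}\|_\infty. \tag{8}
$$

This is required for $|j-k|=1$ in the AR(1) family and for all $j\ne k$ in the exchangeable family.

**Assumption 5 (Working correlation).** For a constant $\rho_0$ with $R(\rho_0)$ positive definite, $\hat\rho-\rho_0=O_{\mathbb P}(1/\log n)$.

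Assumption 1 excludes the bias identified by Pepe and Anderson (1994). Assumption 3 supplies the smoothness that removes the need for undersmoothing with independent data. Assumption 4 follows from the chain rule whenever $P_{jk}\phi(u)=\mathbb E\phi\{F(u)\}$ for a random map $F:\mathbb R\to\mathbb R$ with $|F'|\le b$ and uniformly bounded derivatives of each higher order. Its case $r=1$ involves no boundary condition. That case holds whenever the conditional law of $U_{ik}$ is $b$-Lipschitz in $U_{ij}$ for the Wasserstein distance. Assumption 5 allows a misspecified correlation.

For nonconstant $\eta_0\in C^s[0,1]$, the design of Section 3 satisfies Assumptions 1–4. Indeed, (7) gives (8) with $C_r=0$ and also

$$
\mathbb E(x_i\mid U_{ij}=u)=\tfrac12+\tfrac14\psi(b^{l_j-1}u). \tag{9}
$$

The remaining columns of $D_i$ have mean zero given $U_i$. Identifiability holds because $x_i$ is nondegenerate given $Z_i$, and the last $q-1$ coordinates of $z_{ij}$ are nondegenerate given $U_i$.

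The design also satisfies Assumptions 1–5 and 7 of Zhang et al. (2026). We read their identifiability condition, Assumption 8, in the limit $K\to\infty$. At finite $K$, their population equation at $\theta_0$ contains the sieve bias studied here.

### 4.2 Main Results

Write $t_0=t(\rho_0)$ and $\kappa_0=\kappa(\rho_0)$. In Theorems 1 and 2, $K=K_n$ is deterministic, $K\to\infty$ and $K^4/n\to0$.

**Theorem 1 (Sufficient smoothing condition).** *Under Assumptions 1–5, $\ell(\theta_0)\Rightarrow\chi^2_d$ whenever*

$$
\sqrt n\,K^{-s-t}\to0\quad\text{for some }0<t<\min(1,t_0).
$$

*If Assumption 4 is imposed for just one order $r$, the same holds with $b$ replaced by $9^{1/r}b$ in (3).*

**Remark 1.** Taking $r=1$ shows that Lipschitz transitions always permit a polynomial improvement on $\sqrt nK^{-s}\to0$. No joint density of the visits is needed.

**Theorem 2 (Sharpness of the exponent).** *Consider the design of Section 3 under Assumption 5, with $\rho_0>0$ and $t_0<1$.*

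*(a) If $\sqrt nK^{-s-t_0}\to0$, then $\ell(\theta_0)\Rightarrow\chi^2_d$ for every nonconstant $\eta_0\in C^s[0,1]$.*

*(b) Let $\hat\rho=\rho_0$, and suppose that $\sqrt nK^{-s-t_0}$ is unbounded. For any choice of quasi-uniform knots, there is a dense $G_\delta$ set of links in $C^s[0,1]$ for each of which $\ell(\theta_0)\to\infty$ in probability along a subsequence.*

*(c) Let $b$ be a power of two and let the spaces be dyadic. Suppose that $\eta_0\in C^4[0,1]$, $\eta_0'''(1)\ne\eta_0'''(0)$ and $\sqrt nK^{-4-t_0}\to\infty$. Then $\ell(\theta_0)\to\infty$ in probability. Moreover, let $\hat\beta$ minimize $\mathrm{RSS}_K$ with $\alpha=\alpha_0$ known. Then $K^{4+t_0}|\hat\beta-\beta_0|$ is bounded away from $0$ and $\infty$ in probability.*

**Remark 2.** For fixed $\rho_0>0$, we have $t_0\to0$ as $b\to\infty$. Thus the condition of Zhang et al. (2026) cannot be replaced by $\sqrt nK^{-s-\epsilon}\to0$ for any fixed $\epsilon>0$, even among designs satisfying Assumptions 1–4. To see this, choose $b$ with $t_0<\min(1,\epsilon)$ and apply (b) with $K\asymp n^{1/(2s+t_0+\epsilon)}$.

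**Remark 3.** Part (c) shows that the failure belongs to spline GEE itself. At the usual order $K\asymp n^{1/9}$ and with $t_0<1/2$, generalized least squares with the true covariance has error of exact order $n^{-(4+t_0)/9}$. Ordinary least squares on the same data is root-$n$ consistent, by Lemmas 1 and 3 below.

**Theorem 3 (Threshold for BIC).** *Let $\eta_0\in C^4[0,1]$ not be a polynomial of degree at most three, and select $K$ by (5).*

*(a) Under Assumptions 1–5, $\ell(\theta_0)\Rightarrow\chi^2_d$ if*

$$
|\kappa_0|<\frac{2\sqrt b}{b+1},\qquad\text{or equivalently}\qquad b\,\lambda(\rho_0)^2<1. \tag{10}
$$

*(b) Consider the design of Section 3 under Assumption 5, with $b$ a power of two, $\rho_0>0$ and $\eta_0'''(1)\ne\eta_0'''(0)$. If (10) fails, then $\ell(\theta_0)\to\infty$ in probability. Hence coverage tends to zero at every nominal level.*

**Remark 4.** Working independence always satisfies (10). The mechanism in (b) is visible in Lemma 4. The spline approximation error oscillates at frequencies of order $K$, where it is nearly orthogonal to smooth covariate regressions. The working correlation passes it between visits, and each passage divides its frequency by $b$ and multiplies its amplitude by about $\lambda$. After $\log_bK$ passages, a fraction of order $K^{-t_0}$ has reached the low frequencies and is attributed to treatment.

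## 5 Numerical Illustration

Table 1 lists the positive values of $\rho_0$ that give equality in (10). They are computed from (2), not simulated.

*Table 1. Critical working correlation for the BIC rule.*

| Working correlation | $b=2$ | $b=4$ | $b=8$ | $b=16$ | $b=64$ |
|---|---|---|---|---|---|
| Either family, $m=2$ | 0.943 | 0.800 | 0.629 | 0.471 | 0.246 |
| AR(1), $m=5$ | 0.837 | 0.613 | 0.438 | 0.311 | 0.156 |
| Exchangeable, $m=6$ | 0.846 | 0.571 | 0.361 | 0.229 | 0.098 |

For example, take five visits, $b=8$, $\eta_0(u)=e^u$ and Gaussian AR(1) errors with correlation $0.6$. The correct working correlation gives $t_0\approx0.344$ and limiting coverage zero, whereas ignoring the correlation gives the nominal coverage. The divergence is slow, and we make no claim about its size in moderate samples.

## 6 Conclusion

When visits may be arbitrarily dependent, the working correlation affects the validity of spline-based inference as well as its efficiency. For the designs considered here, and in the range covered by Theorem 2, formula (3) gives the exact exponent by which undersmoothing can be relaxed.

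Some questions remain open. We have treated the full BEL statistic, the identity outer link and a common index density. Sharpness is not proved for $t_0\ge1$, for $b$ other than even integers, for negative correlations, or for the exchangeable family with odd $m$. Theorem 3(b) uses dyadic grids, and other candidate sets may behave differently for a given link. Finally, the example has no joint density across visits, and it would be useful to quantify how a small amount of continuous noise restores the classical behavior.

## Appendix A: Proofs

All sample quantities are evaluated at $\theta_0$. Fix a small compact interval $\mathcal I$ with $\rho_0$ in its interior, on which $R(\rho)$ is positive definite. Then $\mathbb P(\hat\rho\in\mathcal I)\to1$. Positive constants $c,C$ do not depend on $n$, $K$ or $\rho\in\mathcal I$, and $\|\cdot\|_2$ is the Lebesgue $L^2[0,1]$ norm.

**Inner products.** Multiplying $R^{-1}$ by a positive scalar changes neither the fit nor $\ell$. We therefore replace it in (4) by the following multiple $W=W(\rho)$. In the AR(1) family, $W$ has trace one; it is tridiagonal with off-diagonal entries $-\kappa/\{2(m-1)\}$. In the exchangeable family, $W=(I-\kappa Q)/m$, where $Q=(2/m)\mathbf 1\mathbf 1^\top-I$ is orthogonal. In both families, all entries of $W\mathbf 1$ are positive.

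For random $m$-vectors put $\langle a,a'\rangle=\mathbb E(a^\top Wa')$, with empirical version $\langle a,a'\rangle_n$ and norms $\|\cdot\|$ and $\|\cdot\|_n$. Inside these brackets, a function $\phi$ stands for $\phi(U_i)$. Then $\|\phi\|\asymp\|\phi\|_2$. Writing $(\phi,\chi)=\mathbb E\{\phi(U_{i1})\chi(U_{i1})\}$, we have

$$
\langle\phi,\chi\rangle=(\phi,A\chi),\qquad A=I-\kappa M, \tag{11}
$$

where, in the two families respectively,

$$
M=\frac1{2(m-1)}\sum_{|j-k|=1}P_{jk},\qquad M=\frac2{m^2}\sum_{j,k}P_{jk}-I. \tag{12}
$$

Both operators are self-adjoint contractions for $(\cdot,\cdot)$. For the second, note that $(\phi,M\phi)=m^{-1}\mathbb E\{\phi(U_i)^\top Q\phi(U_i)\}$.

Let $\Pi$ and $\hat\Pi$ be the population and empirical projections onto $\mathcal S_K$, and put $e=\eta_0-\Pi\eta_0$. For a column $a$ of $D_i$, its *least favorable curve* $h$ is its projection onto all square-integrable functions of the index. By (11),

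$$
h=A^{-1}v,\qquad v(u)=\sum_{j,k}W_{jk}\,\mathbb E(a_j\mid U_{ik}=u). \tag{13}
$$

Define the bias vector $\delta_K(\rho)\in\mathbb R^d$ by its coordinates

$$
\langle a,e\rangle=(v,e)=\langle h-\Pi h,e\rangle=\langle h-\Pi h,\eta_0\rangle. \tag{14}
$$

Let $\tilde D_i$ have columns $a-h(U_i)$, computed at $\rho_0$, and set $g_i^0=\tilde D_i^\top W(\rho_0)\varepsilon_i$. By Assumptions 1 and 3, these vectors are i.i.d. and centered, with a finite positive definite covariance $\Sigma$.

**Spline facts.** For $\sigma\in\mathcal S_K$ and $l=0,1$, equivalence of norms on cubic polynomials gives

$$
\|\sigma^{(l)}\|_2\le CK^l\|\sigma\|_2,\qquad\|\sigma^{(l)}\|_\infty\le CK^{l+1/2}\|\sigma\|_2. \tag{15}
$$

We also use the standard approximation theorem (Schumaker, 2007, Chapter 6). If $1\le k\le4$, $\nu\in\{2,\infty\}$ and $\phi^{(k)}\in L^\nu[0,1]$, then some $\sigma\in\mathcal S_K$ satisfies

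$$
\|(\phi-\sigma)^{(l)}\|_\nu\le CK^{l-k}\|\phi^{(k)}\|_\nu,\qquad l=0,1. \tag{16}
$$

Apply this to $\eta_0$ with $\nu=\infty$ and write $e=(\eta_0-\sigma)-\Pi(\eta_0-\sigma)$. This yields

$$
\|e^{(l)}\|_2\le CK^{l-s},\qquad\|e^{(l)}\|_\infty\le CK^{l+1/2-s},\qquad l=0,1. \tag{17}
$$

Differentiating the population normal equations in $\rho$ gives $\|\partial_\rho\Pi a\|\le C\|a-\Pi a\|$ for any fixed $a$. In particular, $\partial_\rho e$ is a spline that also satisfies (17).

**Empirical bounds.** Let $\xi_i(\rho)$ be i.i.d. centered Euclidean vectors, continuously differentiable in $\rho$. Expanding moments of sums and using $\sup_{\mathcal I}|F|\le|F(\rho_0)|+\int_{\mathcal I}|F'|$, we obtain, for $\nu=2,4$,

$$
\Big\|\sup_{\mathcal I}\Big|\frac1n\sum_i\xi_i\Big|\Big\|_{L^\nu(\mathbb P)}\le\frac C{\sqrt n}\sup_{\mathcal I}\big(\|\xi_1\|_{L^\nu(\mathbb P)}+\|\partial_\rho\xi_1\|_{L^\nu(\mathbb P)}\big). \tag{18}
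$$

The constant does not depend on the dimension.

Take a Lebesgue-orthonormal basis $\phi_1,\dots,\phi_K$ of $\mathcal S_K$. By (15), $\sum_k\phi_k^2\le CK$ and $\sum_k(\phi_k')^2\le CK^3$. At $\rho_0$, the matrices $(\langle\phi_k,\phi_l\rangle_n)$ and $K^{-2}(\langle\phi_k',\phi_l'\rangle_n)$ therefore have mean squared Frobenius deviation at most $CK^2/n$. The norms for different $\rho$ are uniformly equivalent. Hence there is an event $\Omega_K$, with $\mathbb P(\Omega_K^c)\le CK^2/n$, on which

$$
\|\sigma\|_n\asymp\|\sigma\|_2,\qquad\|\sigma'\|_n\le CK\|\sigma\|_2,\qquad\|e^{(l)}\|_n\le CK^{l-s}\quad(l=0,1) \tag{19}
$$

for all $\sigma\in\mathcal S_K$ and $\rho\in\mathcal I$. The last bound uses the decomposition of $e$ given before (17).

Put $\zeta=\hat\eta-\Pi\eta_0=\hat\Pi(\varepsilon+e)$. The vector $(\langle\phi_k,\varepsilon+e\rangle_n)_k$ is centered, so (18) and (19) give

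$$
\mathbb E\big(1_{\Omega_K}\sup_{\mathcal I}\|\zeta\|_2^4\big)\le C(K/n)^2. \tag{20}
$$

### A.1 Auxiliary Lemmas

**Lemma 1 (Expansion of the estimating functions).** *Under Assumptions 1–3 and 5, let $K\to\infty$ be deterministic with $K^4/n\to0$. Then $n^{-1}\sum_i|G_i-\tilde D_i|^2$ and $n^{-1}\sum_i|g_i-g_i^0|^2$ tend to zero in probability, and*

$$
\frac1{\sqrt n}\sum_ig_i=\frac1{\sqrt n}\sum_ig_i^0+\sqrt n\,\delta_K(\hat\rho)+o_{\mathbb P}(1)+O_{\mathbb P}(\sqrt nK^{1-2s}). \tag{21}
$$

*The last term is absent from the $\beta$ coordinates.*

*Proof.* Fix a column $a$ of $D_i$ and the corresponding column $G$ of $G_i$. For an index column, write $a=\tau\,\eta_0'(U_i)$, where $\tau=Z_i\,\partial\alpha/\partial\varphi_l$ is bounded and products are entrywise. For a column of $X_i$, put $\tau=0$. Let $\tilde a=a-\Pi a$ and $\Delta=\hat\eta-\eta_0=\zeta-e$. The residual is $\varepsilon-\Delta$.

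The column $G$ differs from $a+\tau\Delta'$ by a spline. Differentiating the sample normal equations in $\theta$ gives $\langle\sigma,G\rangle_n=\langle\tau\sigma',\varepsilon-\Delta\rangle_n$. Thus $G=\tilde a+\tau\Delta'+\chi$, where $\chi\in\mathcal S_K$ satisfies

$$
\langle\sigma,\chi\rangle_n=\langle\tau\sigma',\varepsilon-\Delta\rangle_n-\langle\sigma,\tilde a+\tau\Delta'\rangle_n,\qquad\sigma\in\mathcal S_K. \tag{22}
$$

Until the last paragraph of the proof, all bounds are uniform in $\rho\in\mathcal I$. Applying (18) in the basis $(\phi_k)$ gives

$$
\sup_{\|\sigma\|_2\le1}|\langle\sigma,\tilde a\rangle_n|=O_{\mathbb P}\big(\sqrt{K/n}\big),\qquad
\sup_{\|\sigma\|_2\le1}|\langle\tau\sigma',\varepsilon\rangle_n|=O_{\mathbb P}\big(\sqrt{K^3/n}\big). \tag{23}
$$

Put $\epsilon_n=\sqrt{K/n}+K^{-s}$, so that $K^{3/2}\epsilon_n\to0$. By (15), (17), (19) and (20),

$$
\|\Delta^{(l)}\|_n=O_{\mathbb P}(K^l\epsilon_n),\qquad\|\Delta^{(l)}\|_\infty=O_{\mathbb P}(K^{l+1/2}\epsilon_n),\qquad l=0,1.
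$$

Taking $\sigma=\chi$ in (22) now gives $\|\chi\|_2=O_{\mathbb P}(K\epsilon_n)$. Therefore the entries of $G-\tilde a$ and of $\Delta(U_i)$ tend to zero in probability, uniformly over subjects.

The residual is empirically orthogonal to $\chi$. The chosen coordinate of $n^{-1}\sum_ig_i$ is consequently

$$
\langle\tilde a,\varepsilon\rangle_n+\langle\tilde a,e\rangle_n-\langle\tilde a,\zeta\rangle_n+\langle\tau\zeta',\varepsilon\rangle_n-\langle\tau e',\varepsilon\rangle_n-\langle\tau\Delta',\Delta\rangle_n.
$$

By (17) and (18), the second term is $\langle a,e\rangle+o_{\mathbb P}(n^{-1/2})$ and the fifth is $o_{\mathbb P}(n^{-1/2})$. By (20) and (23), the third and fourth are $O_{\mathbb P}(K^2/n)=o_{\mathbb P}(n^{-1/2})$. The sixth is $O_{\mathbb P}(K^2/n+K^{1-2s})$ and vanishes when $\tau=0$.

It remains to replace $\tilde a$, evaluated at $\hat\rho$, by the column of $\tilde D_i$. Consider the suprema over $|\rho-\rho_0|\le\epsilon$ of the increments of $\tilde a$ and of $\sqrt n\langle\tilde a,\varepsilon\rangle_n$. Integrating their $\rho$-derivatives shows that both have $L^2(\mathbb P)$ norm at most $C\epsilon$. At $\rho_0$, the difference $\tilde a-(a-h)=h-\Pi h$ tends to zero in $L^2$, by (16) and the density of smooth functions. Since $\hat\rho\to\rho_0$ and the conditional error variances are bounded, we obtain (21) and

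$$
\frac1n\sum_i|G_i-\tilde D_i|^2(1+|\varepsilon_i|^2)=o_{\mathbb P}(1).
$$

Together with $\|\Delta\|_\infty=o_{\mathbb P}(1)$, this proves the remaining assertions. ∎

**Lemma 2 (Bias and the BEL statistic).** *Under the conditions of Lemma 1, put $\Xi_n=n^{-1/2}\sum_ig_i^0$.*

*(a) If $\sqrt n\,\delta_K(\hat\rho)=o_{\mathbb P}(1)$ and $\sqrt nK^{1-2s}\to0$, then $\ell(\theta_0)=\Xi_n^\top\Sigma^{-1}\Xi_n+o_{\mathbb P}(1)\Rightarrow\chi^2_d$.*

*(b) If a $\beta$ coordinate of $\sqrt n\,\delta_K(\hat\rho)$ diverges in absolute value in probability, then $\ell(\theta_0)\to\infty$ in probability.*

*Proof.* We use the dual argument of Owen (2001) and Hjort, McKeague and Van Keilegom (2009). Lemma 1 implies that $n^{-1}\sum_ig_ig_i^\top\to\Sigma$ in probability and $\max_i|g_i|=o_{\mathbb P}(\sqrt n)$. Put $\hat\Xi_n=n^{-1/2}\sum_ig_i$. Uniformly for bounded $y$,

$$
2\sum_i\log(1+n^{-1/2}y^\top g_i)=2y^\top\hat\Xi_n-y^\top\Sigma y+o_{\mathbb P}(1).
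$$

In case (a), $\hat\Xi_n=\Xi_n+o_{\mathbb P}(1)$ is tight. Concavity confines the maximizing $y$ to a bounded set in probability, and maximization gives the claim. In case (b), $|\hat\Xi_n|\to\infty$ by (21), and we take $y=\hat\Xi_n/|\hat\Xi_n|$. ∎

For $\omega\ge1$, let $E_\omega(\phi)$ be the $L^2[0,1]$ distance from $\phi$ to the span of $\{\cos(\pi lu):0\le l\le\omega\}$. Parseval's identity gives $E_\omega(\phi)\le\omega^{-r}\|\phi^{(r)}\|_\infty$ for $\phi\in\mathcal L_r$.

**Lemma 3 (Regularity of the least favorable curve).** *Let $0<t<1$.*

*(a) If $\|h\|_2\le C$ and $E_\omega(h)\le C\omega^{-t}$ for all $\omega\ge1$, then*

$$
\|h-\Pi h\|_2\le CK^{-t},\qquad\|(\Pi h)'\|_2\le CK^{1-t}. \tag{24}
$$

*(b) Suppose that Assumptions 1–3 hold and Assumption 4 holds for one order $r$. Put $B=9^{1/r}b$. If $\sup_{\mathcal I}|\lambda|B^t<1$, then each curve (13) satisfies the hypotheses of (a), uniformly on $\mathcal I$.*

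*Proof.* (a) Let $h_K$ be the cosine partial sum of $h$ of degree $K$. Grouping frequencies dyadically gives

$$
\|h_K'\|_2^2\le C+C\sum_{2^j\le K}4^jE_{2^j}(h)^2\le CK^{2-2t}.
$$

By (16), some spline $\sigma$ has $\|h-\sigma\|_2\le CK^{-t}$ and $\|\sigma'\|_2\le CK^{1-t}$. Now apply (15) to $\Pi h-\sigma=\Pi(h-\sigma)$.

(b) On $\mathcal L_r$, use the norm $\|\phi\|_*=\|\phi^{(r)}\|_\infty+\Lambda\|\phi\|_\infty$. For $l<r$ and any $\epsilon>0$, we have $\|\phi^{(l)}\|_\infty\le\epsilon\|\phi^{(r)}\|_\infty+C_\epsilon\|\phi\|_\infty$. Also $\|P_{jk}\phi\|_\infty\le\|\phi\|_\infty$. For large enough $\Lambda$, (8) therefore shows that each $P_{jk}$ in (12) has operator norm at most $\frac43b^r$. Hence $\|M\|_*\le4b^r$.

Let $T_k$ be the Chebyshev polynomials. The recurrence $T_{k+1}(M)=2MT_k(M)-T_{k-1}(M)$ gives, by induction,

$$
\|T_k(M)\|_*\le(9b^r)^k=B^{rk}.
$$

On the other hand, $T_k(M)$ is a contraction for $(\cdot,\cdot)$, because $M$ is self-adjoint with spectrum in $[-1,1]$.

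The function $v$ in (13) is Lipschitz. Convolving its extension with an even smooth kernel of width $\epsilon\le1$ gives $v_\epsilon$ with $\|v-v_\epsilon\|_\infty\le C\epsilon$ and $\|v_\epsilon\|_*\le C\epsilon^{1-r}$. Thus

$$
E_\omega\{T_k(M)v\}\le C\big(\epsilon+\omega^{-r}B^{rk}\epsilon^{1-r}\big).
$$

Choose $\epsilon=B^k/\omega$ when this is at most one, and otherwise use the contraction bound. In either case,

$$
E_\omega\{T_k(M)v\}\le C\min(1,B^k/\omega)\le C(B^k/\omega)^t.
$$

The generating function of the Chebyshev polynomials and (3) give

$$
h=(I-\kappa M)^{-1}v=\frac{1+\lambda^2}{1-\lambda^2}\Big\{v+2\sum_{k\ge1}\lambda^kT_k(M)v\Big\}.
$$

Hence $\|h\|_2\le C$ and $E_\omega(h)\le C\omega^{-t}\sum_{k\ge0}(|\lambda|B^t)^k\le C\omega^{-t}$. ∎

**Lemma 4 (Bias in the reflected autoregressive design).** *In the design of Section 3, suppose that $\rho>0$ and $t=t(\rho)<1$ on $\mathcal I$. The index coordinates of $\delta_K(\rho)$ vanish. Write $\mathcal B_K(\eta_0)$ for its $\beta$ coordinate. The following hold uniformly on $\mathcal I$ for large $K$.*

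*(a) The linear functional $\mathcal B_K$ on $C^s[0,1]$ has norm between $cK^{-s-t}$ and $CK^{-s-t}$.*

*(b) If $b$ is a power of two, $\mathcal S_K$ is dyadic, $\eta_0\in C^4[0,1]$ and $\eta_0'''(1)\ne\eta_0'''(0)$, then $|\mathcal B_K(\eta_0)|\asymp K^{-4-t}$.*

*Proof.* For the index columns, $v=0$ in (13). In both correlation families, substituting (7) into (12) gives

$$
A=I-\frac\kappa2(S+S^*).
$$

For the exchangeable family, half of the $m^2$ operators $P_{jk}$ equal $I$, a quarter equal $S$ and a quarter equal $S^*$.

Put $\psi_k(u)=\psi(b^ku)$ for $k\ge0$, and $\psi_{-1}=0$. Only odd frequencies occur in (6), and $b$ is even. The $\psi_k$, $k\ge0$, are therefore orthogonal with equal norms, and

$$
A\psi_k=\psi_k-\frac\kappa2(\psi_{k-1}+\psi_{k+1}),\qquad A1=1-\kappa. \tag{25}
$$

Let $L=\max_jl_j$ and $w_k=\frac14\sum_{j:\,l_j=k}(W\mathbf 1)_j$. These weights are positive for $1\le k\le L$ and zero for $k>L$. By (9), the treatment column has

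$$
v=\text{constant}+\sum_{k=1}^Lw_k\psi_{k-1}. \tag{26}
$$

**The least favorable curve.** By (25) and (26), $h=\text{constant}+\sum_{k\ge0}y_k\psi_k$, where $(y_k)$ is square summable, $y_{-1}=0$ and

$$
y_k-\frac\kappa2(y_{k-1}+y_{k+1})=w_{k+1}.
$$

The Neumann series for this system has nonnegative terms, so $y_{L-1}\ge w_L>0$. For $k\ge L$ the recurrence is homogeneous, with characteristic roots $\lambda$ and $1/\lambda$. Square summability forces

$$
y_k=y_{L-1}\lambda^{k-L+1}\asymp b^{-kt},\qquad k\ge L-1. \tag{27}
$$

Thus $h$ is a Weierstrass-type series. Since $t<1$,

$$
E_\omega(h)\le C\sum_{k\ge0}b^{-kt}\min(1,b^k/\omega)\le C\omega^{-t}.
$$

So (24) holds at the exponent $t$ itself. With (14) and (17), this proves the upper bound in (a).

**Lower bound for arbitrary knots.** Put $f_k(u)=\cos(\pi b^ku)$ and $\xi_k=(h-\Pi h,f_k)$, with $\xi_{-1}=0$. By (6), $(h,f_k)=48\pi^{-4}y_k$. Integration by parts and (24) give $|(\Pi h,f_k)|\le Cb^{-k}K^{1-t}$. Therefore

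$$
|\xi_k-48\pi^{-4}y_k|\le Cb^{-kt}(K/b^k)^{1-t}. \tag{28}
$$

Choose $k$ with $C_1K\le b^k<bC_1K$, where $C_1$ is a sufficiently large constant. Then (27) and (28) give $\xi_k\ge cK^{-t}$.

Since $\xi_k\to0$, some index $k_*$ maximizes $|\xi_k|$. As $|\xi_{k_*}|\ge cK^{-t}$, the same two relations force $b^{k_*}\le CK$. Hence $\|f_{k_*}\|_{C^s}\le CK^s$. The functions $f_k$ obey the same relation (25) as the $\psi_k$, so (14) gives

$$
|\mathcal B_K(f_{k_*})|=\Big|\xi_{k_*}-\frac\kappa2(\xi_{k_*-1}+\xi_{k_*+1})\Big|\ge(1-\kappa)|\xi_{k_*}|\ge cK^{-t}.
$$

This proves (a).

**Exact bias for dyadic knots.** Define $N$ by $b^N\le J<b^{N+1}$, where $J=K-3$, and suppose that $N\ge L$. For $k\le N$, the integer $b^k$ divides $J$, so $\psi_k\in\mathcal S_K$.

Put $e_k=(\psi_k,e)$ and $e_{-1}=0$. The normal equations and (25) give $(1,e)=0$ and

$$
e_k=\frac\kappa2(e_{k-1}+e_{k+1}),\qquad0\le k\le N.
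$$

Thus $e_k$ is proportional to $\lambda^{-k-1}-\lambda^{k+1}$ for $-1\le k\le N+1$. By (14) and (26),

$$
\mathcal B_K(\eta_0)=\frac{\sum_{k=1}^Lw_k(\lambda^{-k}-\lambda^k)}{\lambda^{-N-2}-\lambda^{N+2}}\;e_{N+1}. \tag{29}
$$

The fraction is positive and of exact order $\lambda^N\asymp K^{-t}$.

To evaluate $e_{N+1}$, put $\omega=b^{N+1}\asymp K$ and

$$
\Gamma(x)=\frac{96}{\pi^8}\sum_{l\ \mathrm{odd}}\frac{\cos(\pi lx)-1}{l^8},\qquad\Psi(u)=\omega^{-4}\Gamma(\omega u).
$$

Then $\Psi^{(4)}=\psi_{N+1}$, and the mean of $\Gamma$ over a period is $-17/1680$. Both $\omega$ and $J$ are powers of two with $\omega>J$, so $2J$ divides $\omega$. At every knot, including $0$ and $1$, we therefore have $\Psi=\Psi'=\Psi'''=0$ and $\Psi''=\omega^{-2}\Gamma''(0)$.

Integrate by parts four times on each knot interval, where $e^{(4)}=\eta_0^{(4)}$. Since $e'$ is continuous, the interior boundary terms cancel, leaving

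$$
e_{N+1}=\omega^{-4}\int_0^1\Gamma(\omega u)\,\eta_0^{(4)}(u)\,du-\omega^{-2}\Gamma''(0)\{e'(1)-e'(0)\}.
$$

By (17) with $s=4$, the second term is $O(K^{-9/2})$. The Riemann–Lebesgue lemma then gives

$$
e_{N+1}=-\frac{17}{1680}\,\omega^{-4}\{\eta_0'''(1)-\eta_0'''(0)+o(1)\}.
$$

Substituting into (29) proves (b). ∎

**Lemma 5 (Order of the BIC dimension).** *Suppose that Assumptions 1, 2 and 5 hold with $s=4$, and that $\eta_0^{(4)}$ is not identically zero. Then, with probability tending to one,*

$$
c(n/\log n)^{1/9}\le\hat K\le C(n/\log n)^{1/9}.
$$

*Proof.* There is an interval on which $\eta_0^{(4)}$ has constant sign and is bounded away from zero. On each knot interval inside it, the fourth differences of $e$ with step $1/(5J)$ have absolute value at least $cJ^{-4}$. Each such knot interval contributes at least $cJ^{-9}$ to $\|e\|_2^2$. With (17), this gives $\|e\|^2\asymp K^{-8}$ for large dyadic $J$. The spaces are nested, so the same holds for every candidate.

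Up to a positive factor bounded above and below, $\mathrm{RSS}_K$ equals

$$
n\|\varepsilon\|_n^2+n\|e\|_n^2+2n\langle\varepsilon,e\rangle_n-n\|\zeta\|_n^2.
$$

Put $\Phi_K=nK^{-8}+K\log n$. By (17) and (18),

$$
\mathbb E\sup_{\mathcal I}\frac{n\big|\|e\|_n^2-\|e\|^2\big|+n|\langle\varepsilon,e\rangle_n|}{\Phi_K}\le\frac{C\sqrt nK^{-4}}{\Phi_K}\le\frac C{\sqrt{K\log n}}.
$$

The sum of these bounds over the candidates tends to zero, as does $\sum_K\mathbb P(\Omega_K^c)$. There are $O(\log n)$ candidates, so (19) and (20) give

$$
\max_K\sup_{\mathcal I}\frac{n\|\zeta\|_n^2}K=O_{\mathbb P}\big(\sqrt{\log n}\big)=o_{\mathbb P}(\log n).
$$

Subtract from $\mathrm{BIC}(K)$ the term involving $\|\varepsilon\|_n^2$, which does not depend on $K$. With probability tending to one, what remains lies between $c\Phi_K$ and $C\Phi_K$ for every candidate. Comparing $\hat K$ with a candidate of order $(n/\log n)^{1/9}$ proves the lemma. ∎

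### A.2 Proofs of Theorems

**Proof of Theorem 1.** Since $t<t_0$, we can choose $r$ so large that $|\lambda(\rho_0)|(9^{1/r}b)^t<1$. In the single-order version, this inequality is the hypothesis. Shrink $\mathcal I$ so that it holds throughout $\mathcal I$. Lemma 3, (14) and (17) give

$$
\sup_{\mathcal I}|\delta_K|\le CK^{-s-t}=o(n^{-1/2}).
$$

Also $K^{1-2s}\le K^{-s-t}$, because $t<1\le s-1$. Lemma 2(a) completes the proof. ∎

**Proof of Theorem 2.** Shrink $\mathcal I$ so that Lemma 4 applies. By Assumption 5, $K^{t(\hat\rho)-t_0}$ is bounded away from $0$ and $\infty$ in probability. Part (a) now follows from Lemmas 4(a) and 2(a), since $K^{1-2s}\le K^{-s-t_0}$.

For (b), Lemma 4(a) shows that the functionals $\sqrt n\,\mathcal B_{K_n}$ have unbounded norms on the Banach space $C^s[0,1]$. By the Banach–Steinhaus theorem,

$$
\limsup_{n\to\infty}\sqrt n\,|\mathcal B_{K_n}(\eta_0)|=\infty
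$$

for all $\eta_0$ in a dense $G_\delta$ set. Such links are nonconstant, because $\mathcal B_K$ vanishes on constants. Apply Lemma 2(b) along a subsequence on which the displayed quantity diverges.

For (c), Lemma 4(b) shows that the $\beta$ coordinate of $\delta_K(\hat\rho)$ has exact order $K^{-4-t_0}$ in probability. Lemma 2(b) gives $\ell(\theta_0)\to\infty$. With $\alpha=\alpha_0$, the equation for $\beta$ is linear, and

$$
\hat\beta-\beta_0=\frac{n^{-1}\sum_ig_{i1}}{\|X-\hat\Pi X\|_n^2},
$$

where $g_{i1}$ is the first coordinate of $g_i$. By Lemma 1, the denominator converges in probability to $\|X-h\|^2>0$, and the numerator is $\mathcal B_K(\eta_0)+O_{\mathbb P}(n^{-1/2})$. The bias term dominates, which proves the stated rate. ∎

**Proof of Theorem 3.** The map $\lambda\mapsto2\lambda/(1+\lambda^2)$ is increasing on $[0,1)$, so (10) is equivalent to $t_0>1/2$. By Lemma 5, with probability tending to one, $\hat K$ is one of a fixed finite number of deterministic dyadic dimensions, each of order $(n/\log n)^{1/9}$. Along each of these sequences, $K^4/n\to0$ and, for every $t$,

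$$
\sqrt nK^{-4-t}\asymp\sqrt{\log n}\;K^{1/2-t}. \tag{30}
$$

In case (a), choose $1/2<t<\min(1,t_0)$, so that (30) tends to zero. By the proof of Theorem 1, the statistic along each sequence equals $\Xi_n^\top\Sigma^{-1}\Xi_n+o_{\mathbb P}(1)$. The leading term does not depend on $K$, so the same expansion holds at $\hat K$.

In case (b), $t_0\le1/2$, and (30) diverges for $t=t_0$. By Theorem 2(c), the statistic diverges in probability along each of the finitely many sequences. It therefore diverges at $\hat K$. ∎
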